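# No-Regret Mixing of LRU and LFU: How Many Ghost Entries Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy H-MC of Ben Mazziane and Zou has $O(\sqrt T)$ regret against the better of LRU and LFU over $T$ requests. It simulates both policies, so a cache of capacity $C$ must remember up to $2C-1$ file names. We show that not one of these names can be spared: every policy that remembers at most $2C-2$ names has regret $\Omega(T^{3/5})$. We then consider policies that remember only the files they store. For each fixed $C\ge2$, their minimax regret is $T/(\log T)^{\Theta(1)}$. We prove a lower bound of order $T/\log^{3/2}T$, and we give a policy with regret $O\big(T(C\log\log T/\log T)^{1/4}\big)$ that uploads only the requested file. Thus vanishing average regret is possible without virtual caches or eviction histories, but no polynomial rate of convergence is.

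**Keywords:** Caching, Experts problem, Ghost entries, Regret lower bounds

## 1 Introduction

A cache can tell that an eviction was a mistake only if it recognizes the evicted file when it returns. Adaptive policies therefore keep *ghost entries*, which are names of files that are no longer stored. ARC [2] keeps up to $C$ of them, and LeCaR [3] and Cacheus [4] keep an eviction history for each of their two rules. We call the set of all names held by a policy, cached or not, its *directory*.

Ben Mazziane and Zou [1] evaluate such policies by their regret against the better of Least Recently Used (LRU) and Least Frequently Used (LFU). They prove that LeCaR has linear regret however long its histories are. Their own policy, H-MC, runs Hedge on two virtual caches and has regret $O(\sqrt T)$. Both virtual caches contain the latest request, so its directory has at most $2C-1$ entries. Earlier methods for combining paging algorithms [5, 6, 7] also simulate each algorithm in full.

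Small directories have been studied in competitive analysis. There, policies without ghost entries are called *trackless* and ghost entries are called *bookmarks* [8, 9, 10]. Those results bound the ratio to the offline optimum and do not determine the regret against LRU and LFU.

The closest work in technique is that of Feige, Koren and Tennenholtz [11]. Their learner has bandit feedback and loses track of the state of its reference policy, and they bound its minimax regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$. Their bounds do not apply directly to caching. A cache watches many files at once and can lend a slot to a measurement, and the state space of LFU grows with the horizon. This leaves two questions:

1. *Can $O(\sqrt T)$ regret be achieved with a smaller directory than that of H-MC?*
2. *What regret can be achieved with no ghost entries at all?*

### Contributions

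The table gives our bounds for fixed $C\ge2$ and directory size $K$. The lower bounds hold against an oblivious adversary. They allow randomization, arbitrary evictions, prefetching of remembered files, and unlimited memory for past observations.

| Directory size | Lower bound | Upper bound |
|---|---|---|
| $K\ge 2C-1$ | | $O(\sqrt T)$ [1] |
| $C<K\le 2C-2$ | $\Omega(T^{3/5})$ | $T/(\log T)^{1/4-o(1)}$ |
| $K=C$ | $\Omega(T/\log^{3/2}T)$ | $T/(\log T)^{1/4-o(1)}$ |

**The directory of H-MC is minimal.** Theorem 3.1 shows that $O(\sqrt T)$ regret is possible if and only if $K\ge2C-1$. A policy with one entry fewer can be made to forget one of LFU's files. The adversary then changes that file's counter in secret, uses the counter to select a new secret file, and repeats.

**Without ghost entries, the regret is nearly linear.** Theorem 4.1 hides LFU's content among equally popular decoys. Its advantage lies in a parity whose measurement occupies the whole cache, so no slot is left to remember a rival candidate. Multi-scale noise, used as in [11, 12], prevents comparisons across time. We take the noise from the tree mechanism of differential privacy [13].

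**No regret without virtual caches.** Theorem 5.1 gives a policy that guesses LFU's content by pinning files at random times. It works at a random time scale and restarts when it performs poorly, two ideas from [11] (see also [14]). The bound in [11] contains a factor $\rho^{-1/2}$, where $\rho$ is the probability of a correct guess. Here $\rho$ is exponentially small in $C$, so we use a restart test whose cost depends only on $\log(1/\rho)$.

**Outline.** Section 2 gives the model. Sections 3 and 4 prove the lower bounds, Section 5 presents the policy, and Section 6 concludes.

## 2 Problem Formulation

A cache of capacity $C\ge2$ receives requests $\mathbf f=(f_1,\dots,f_T)$. Throughout, $D=C-1$. Policy $\mathcal A$ stores the set $S_t$ before request $t$, and its miss count is $M_T^{\mathcal A}=\sum_t\mathbf 1\{f_t\notin S_t\}$. As in [1], its regret is

$$\mathcal R_T^{\mathcal A}=\sup_{\mathbf f}\Big(\mathbb E[M_T^{\mathcal A}]-\min\{M_T^{\rm LRU},M_T^{\rm LFU}\}\Big).$$

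LFU uses the counters described in [1, Sec. 2]. A counter is set to 1 on admission, incremented on each hit, and deleted on eviction. On a miss, a file with the smallest counter is evicted. Ties are broken by recency. All caches start with the same $C$ files, with counters 0, and our traces never request these files.

A *fresh* request is for a newly introduced file. Our traces use many such files, as does the trace in [1]; a catalog of $T+11C$ files suffices. We extend a trace shorter than $T$ by repeating its last request, which costs LRU and LFU nothing.

**Directories.** A policy with *directory size* $K\ge C$ holds a set $Q_t\supseteq S_t$ of files in $K$ numbered entries, some possibly empty. At step $t$ it observes which entry holds $f_t$, or that none does. It then chooses
$$Q_{t+1}\subseteq Q_t\cup\{f_t\},\qquad S_{t+1}\subseteq Q_{t+1},\qquad |S_{t+1}|\le C.$$
Its decisions refer to entries by number. They may depend on $T$, on all past observations, and on a random *seed*. Names are thus used only for lookups in the directory, which excludes hashed sketches of names.

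LRU and LFU have $K=C$. H-MC has $K=2C-1$ and regret $O(\sqrt T)$ [1, Cor. 4.2].

**A common prefix.** Both lower bounds begin with
$$\pi_p=g_1^5\cdots g_D^5\,(z_1\cdots z_C)^p,$$
where $p\ge1$, the files are distinct, and powers denote repetition. LFU incurs $D+Cp\le2Cp$ misses on $\pi_p$. It ends holding $g_1,\dots,g_D$ with counter 5 and $z_C$ with counter 1.

**Claim 2.1.** *Suppose $|\pi_p|\le T$ and $\mathcal R_T^{\mathcal A}\le p/2-2C$. With probability at least $1/2$, the directory after $\pi_p$ contains at most $K-C$ of the files $g_i$.*

*Proof.* If it contains more, then these files were present during all $p$ cycles. Some $z_i$ was therefore absent at the start of each cycle, which gives at least $p$ misses. LRU has fewer than $2C$ misses. So this event has probability at most $(\mathcal R_T^{\mathcal A}+2C)/p\le1/2$. ∎

## 3 The directory of H-MC is minimal

When $K\le2C-2$, Claim 2.1 makes the policy forget one of LFU's files. We show that this single loss can be exploited many times.

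**Theorem 3.1.** *There are absolute constants $c,c'>0$ such that, for $C\ge2$ and $T\ge c'C^7$, every policy with directory size $K\le2C-2$ satisfies*
$$\mathcal R_T^{\mathcal A}\ge c\,C^{-16/5}\,T^{3/5}.$$

The proof uses the fact that rare requests to a forgotten file go unnoticed.

**Claim 3.1.** *Fix the seed and the past, and let $a$ be absent from the directory. Take $L$ fresh requests, and replace those at $b$ uniformly chosen positions by requests to $a$.*

1. *With probability at least $1-Kb^2/L$, all requests to $a$ are misses.*
2. *With probability at least $1-K(b^2+b)/L$, the observations and the final directory are the same as without the replacement.*

*Proof.* Consider the run without replacement. For $s<s'\le L+1$, link $s$ to $s'$ if the file requested at position $s$ is in the directory just before position $s'$. At most $K$ positions are linked to each $s'$.

A given pair of positions is chosen with probability at most $(b/L)^2$. So, except with probability $Kb^2/L$, no two chosen positions are linked. In that case induction shows that no request is found in the directory, and the two runs take the same decisions. Their final directories then differ only if a position linked to $L+1$ is chosen, which has probability at most $Kb/L$. ∎

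*Proof of Theorem 3.1.* We may take $K=2D$. For an integer $n\ge2$, set
$$m=4Kn,\qquad h=16Dm^2,\qquad p=4Cn^3,\qquad c_k=5+(k-1)(h+2m+2).$$
We show that $\mathcal R_T^{\mathcal A}>2C(n^3-1)$ whenever the trace below has length at most $T$. Suppose otherwise. By Claim 2.1, some fixed $g_i$, which we call $a_1$, is absent from the directory after $\pi_p$ with probability at least $1/(2D)$.

**The trace.** After $\pi_p$, request each of the other $C-2$ files $g_i$ another $c_{n+1}$ times. Then run $n$ phases. Phase $k$ draws $r_k$ uniformly from $[m]$ and has three parts.

1. Issue $6m^3$ requests. Those at $2r_k$ uniformly chosen positions are for $a_k$, and the rest are fresh.
2. Issue $2Kh^2$ requests. Those at $h$ uniformly chosen positions are for $a_k$, and the rest are fresh.
3. For $j=1,\dots,m$, request a new file $y_{k,j}$ consecutively $c_k+h+2j+1$ times. Follow this burst by $2(m-j)+1$ pairs, each consisting of a fresh request and then a request for $y_{k,j}$.

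Set $a_{k+1}=y_{k,r_k}$. Parts 2 and 3 do not depend on $r_k$.

**Miss count of LFU.** The other $C-2$ files $g_i$ have counters above $c_{n+1}$. We show by induction that at the start of phase $k$ the remaining two slots hold $a_k$, with counter $c_k$, and a file with counter 1. No counter in these slots will exceed $c_{n+1}$, so those $g_i$ are never evicted.

Parts 1 and 2 raise the counter of $a_k$ to $c_k+h+2r_k$. In part 3 there are three cases.

- If $j<r_k$, the burst is shorter than this counter. The next fresh request evicts $y_{k,j}$.
- If $j=r_k$, the burst is longer. The next fresh request evicts $a_k$, and the pairs raise the counter of $y_{k,j}$ to $c_{k+1}$.
- If $j>r_k$, the burst is shorter than $c_{k+1}$. The next fresh request evicts $y_{k,j}$.

In each case the other slot has counter 1 after the pairs. This completes the induction.

Call a request a *repeat* if its file has been requested before. Every policy misses all other requests. After the prefix, LFU misses repeats only within the pairs, hence at most $\sum_j(2(m-j)+1)=m^2$ times per phase.

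**Miss count of $\mathcal A$.** Condition on the seed and the trace before phase $k$, and suppose that $a_k$ is absent from the directory. Consider a shadow run of the phase in which part 1 is entirely fresh. This run does not depend on $r_k$, so its final directory contains $y_{k,r_k}$ with probability at most $K/m$. By Claim 3.1, the real and shadow runs agree from the end of part 1 onward, except with probability
$$\frac{K(4m^2+2m)}{6m^3}\le \frac Km.$$
So with conditional probability at least $1-2K/m=1-1/(2n)$, the file $a_k$ is absent at the start of part 2 and $a_{k+1}$ is absent at the end of the phase.

It follows that, for every $k\le n$, the file $a_k$ is absent at the start of part 2 with probability at least $1/(4D)$. Given this event, Claim 3.1 shows that all $h$ requests for $a_k$ in part 2 are misses with probability at least $1/2$. The expected number of missed repeats is therefore at least $nh/(8D)=2nm^2$.

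**The regret.** Including the prefix, and using $C\le2D$,
$$\mathbb E[M_T^{\mathcal A}-M_T^{\rm LFU}]\ge nm^2-2Cp=64D^2n^3-8C^2n^3\ge32D^2n^3.$$
Some realization of the trace attains this bound, contradicting our supposition.

Since $m=O(Cn)$ and $h=O(C^3n^2)$, the trace has length at most $\kappa C^7n^5$ for an absolute constant $\kappa$. Taking $n=\lfloor(T/(\kappa C^7))^{1/5}\rfloor$ proves the theorem. ∎

## 4 Without ghost entries, the regret is nearly linear

In Section 3, LFU's secret file was hard to find because it was rarely requested. In the next trace its files are requested at a constant rate, but a policy without ghost entries cannot tell when it has found them.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $C\ge2$ and all $T$ large enough in terms of $C$, every policy with directory size $K=C$ satisfies*
$$\mathcal R_T^{\mathcal A}\ge\frac{c}{20^{C}C^{2}}\cdot\frac{T}{\log^{3/2}T}.$$

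*Proof.* We may assume that the policy caches its whole directory. Set
$$n=\Big\lfloor\frac{T}{4(C+1)}\Big\rfloor,\quad H=\lceil\log_2n\rceil+1,\quad \varepsilon=\frac1{12H^{3/2}},\quad\lambda=\frac1{20},\quad\alpha=\frac\lambda4.$$

**The noise.** For each dyadic subinterval $I$ of $\{1,\dots,2^{H-1}\}$, draw an independent variable $Z_I$ with density proportional to $e^{-|z|/(H\varepsilon)}$. Put $W_k=\frac12+\sum_{I\ni k}Z_I$. Its variance is $2H^3\varepsilon^2=1/72$, so Chebyshev's inequality gives
$$\Pr(|W_k-1/2|>1/4)\le1/4.\tag{1}$$
Every suffix is a disjoint union of at most $H$ dyadic intervals. Shifting the corresponding $Z_I$ by $\varepsilon$ changes their joint density by a factor of at most $e$. Hence, for every integer $\tau\ge0$ and every function $F\ge0$,
$$\mathbb E\,F\big((W_k+\varepsilon\mathbf 1\{k>\tau\})_k\big)\le e\,\mathbb E\,F(W).\tag{2}$$
For $j\in[5]$, let $\theta_{j,k}$ be $W_k+\varepsilon\mathbf 1\{j=1\}$ clipped to $[0,1]$. Let $\theta_{0,k}=0$.

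**The trace.** There are $10D$ *persistent* files $g(i,j,\sigma)$, with position $i\in[D]$, group $j\in[5]$ and sign $\sigma=\pm1$. The two files with the same position and group form a *pair*. We identify $g(i,1,+1)$ with $g_i$.

The trace consists of $\pi_p$, with $p$ chosen below, followed by $n$ phases. Phase $k$ is
$$x\,x\ \big|\ u_1u_1\ u_2u_2\cdots u_Du_D\ \big|\ x'x'.$$
The bars mark two *checkpoints*. The file $x$ is fresh. The $u_i$ are drawn independently: $u_i$ equals each of the ten persistent files of position $i$ with probability $\lambda$, and is fresh with probability $1/2$.

Let $\chi_{j,k}$ be the product of the signs of $u_1,\dots,u_D$ if they all belong to group $j$, and let it be 0 otherwise. Given the draws and $W$, we set $x'=x$ with probability
$$\alpha\Big(1+\sum_{j=1}^5\theta_{j,k}\chi_{j,k}\Big)\in[0,2\alpha].$$
Otherwise $x'$ is fresh.

The policy is *locked on group $j$* at a checkpoint if it holds $x$ and one file from each of the $D$ pairs of group $j$. These files fill its cache. Let $J_k$ be the group on which it is locked at the first checkpoint of phase $k$, with $J_k=0$ if there is none.

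**Miss count of LFU.** LFU keeps $g_1,\dots,g_D$ forever, because the counter in its remaining slot never exceeds 4. It hits all $D+2$ second copies. It hits the first copy of $u_i$ exactly when $u_i=g_i$. It hits the first copy of $x'$ exactly when $u_i=g_i$ for all $i$ and $x'=x$. Its expected number of hits in phase $k$ is thus
$$D+2+\lambda D+\alpha\lambda^D(1+\mathbb E\,\theta_{1,k}).\tag{3}$$

**Miss count of $\mathcal A$.** Fix the seed. Let $\nu_k$ and $\nu'_k$ be the numbers of persistent files held at the two checkpoints of phase $k$. The first copies of the $u_i$ give at most $\lambda\,\mathbb E\nu_k$ hits in expectation.

Let $e_k$ indicate a miss on the second copy of $x$, and put $\nu_0'=C$. We have $\nu_k\le\nu'_{k-1}\le D+1$, and $\nu_k\le D$ if $e_k=0$. Therefore $\lambda\nu_k-e_k\le\lambda\min\{\nu'_{k-1},D\}$. The expected number of hits over all phases is then at most $n(D+2+\lambda D)+\lambda D+\sum_k\mathbb EY_k$, where
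$$Y_k=\mathbf 1\{\text{first copy of }x'\text{ hits}\}-\#\{i:\text{second copy of }u_i\text{ misses}\}-\lambda(D-\nu'_k)^+ .$$

Condition on $W$ and the past at the first checkpoint. If $x$ is absent at the second checkpoint, or the second copy of some $u_i$ misses, then $Y_k\le0$. The other outcomes fall into two cases.

- *The first copy of some $u_i$ misses.* Let $E_i$ be the set of these outcomes in which $i$ is the last such position. Replacing a persistent $u_i$ by a fresh file leaves the observations up to the second checkpoint unchanged, so it preserves $E_i$. Hence $u_i$ is fresh with probability at least $1/2$ given $E_i$. When it is fresh, the cache holds both $x$ and $u_i$ at the second copy of $u_i$, and admits nothing more before the checkpoint. Then $\nu'_k\le D-1$. This gives $\mathbb E[Y_k\mid E_i]\le2\alpha-\lambda/2=0$.

- *All first copies of the $u_i$ hit.* Then the cache at the first checkpoint was $\{x,u_1,\dots,u_D\}$. This has probability at most $\lambda^D$, and in this case $x'=x$ with probability at most $\alpha(1+\theta_{J_k,k})$.

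So $\mathbb EY_k\le\alpha\lambda^D(1+\mathbb E\,\theta_{J_k,k})$. Comparing with (3) and including the prefix, every seed satisfies
$$\mathbb E[M_T^{\mathcal A}-M_T^{\rm LFU}]\ge\alpha\lambda^D\sum_{k=1}^n\mathbb E[\theta_{1,k}-\theta_{J_k,k}]-C-2Cp.\tag{4}$$
The differences $\theta_{1,k}-\theta_{J_k,k}$ are always nonnegative.

**The regret.** Call a seed *good* if no persistent file is cached after $\pi_p$. We prove below that, for every good seed and every $k$,
$$\Pr(J_k=1)\le1/2.\tag{5}$$
By (1) and (5), each expectation in the sum in (4) is at least $\varepsilon/4$ for a good seed.

Let $\Gamma=\alpha\lambda^Dn\varepsilon/8$ and $p=\lfloor\Gamma/(4C)\rfloor$. For large $T$, we have $p\ge1$ and the trace has length at most $T$. By Claim 2.1, either $\mathcal R_T^{\mathcal A}>p/2-2C$, or the seed is good with probability at least $1/2$. In the latter case (4) gives $\mathcal R_T^{\mathcal A}\ge\Gamma/2-C$. Either bound implies the theorem.

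**Proof of (5).** Fix a good seed and a phase $k$. Let $\omega$ record, for each phase $s<k$, the draws and the bit $B_s=\mathbf 1\{x'=x\}$. Then $J_k$ is a function of $\omega$.

Let $P_0$ be the law with the same draws, but with independent Bernoulli($\alpha$) bits $B_s$. Write $\mathbb E_0$ for its expectation and put $\xi_s=(B_s-\alpha)/(1-\alpha)$. Given $W$, the true law of $\omega$ has density
$$\prod_{s<k}\Big(1+\xi_s\sum_j\theta_{j,s}\chi_{j,s}\Big)\tag{6}$$
with respect to $P_0$.

We use the following symmetry. If two files are both absent at some moment, exchanging them in all later requests leaves the observations unchanged. It simply exchanges the two files in all later cache states.

Say that phase $s$ is *live for $j$* if $\chi_{j,s}\ne0$ and the policy is locked on $j$ at one or both of its checkpoints. A phase is live for at most one group, which we denote by $j_s$. We first show that, for every $b$,
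$$\Pr(J_k=b)=\mathbb E_0[\mathbf 1\{J_k=b\}\,w(\omega)],\qquad w(\omega)=\mathbb E_W\prod_{s<k\text{ live}}(1+\xi_s\theta_{j_s,s}\chi_{j_s,s}).\tag{7}$$

Fix $W$, and delete the non-live terms from (6) one factor at a time. Each deletion changes the expectation of $\mathbf 1\{J_k=b\}$ times the product by a sum of terms
$$\theta_{j,s}\,\mathbb E_0\big[\xi_s\chi_{j,s}\,\mathbf 1\{s\text{ is not live for }j\}\,\Phi\big].$$
Here $\Phi$ is $\mathbf 1\{J_k=b\}$ times all the other factors, whether modified or not. Each such term is zero. To see this, split the outcomes on which $\chi_{j,s}\neq0$ and $s$ is not live for $j$ into two sets.

- *The file $x$ is absent at the second checkpoint of phase $s$.* Then $B_s$ affects neither the observations nor which persistent files are cached, so it does not affect $\Phi$. This set contributes zero because $\mathbb E_0\xi_s=0$.

- *The file $x$ is present at both checkpoints.* Since the policy is locked on $j$ at neither, some pair of group $j$ is entirely absent at each checkpoint. At each checkpoint, take the absent pair of least position and exchange its two files in all later requests. This map is an involution of the set and preserves $P_0$. It preserves the observations and all locks. It flips the sign of $\chi_{j,s}$ once and the sign of each later $\chi_{j,s'}$ twice, and it does not affect other groups. It therefore fixes $\Phi$ and negates the integrand.

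This proves (7).

Now take $\omega$ with $J_k=1$. Let $\tau$ be the last phase before $k$ that is live for a group $a\ne J_k$, or let $\tau=0$ if there is none. In phase $\tau$ the policy was locked on $a$, and all draws were in group $a$. So at the end of that phase it holds no persistent file outside group $a$. If $\tau=0$, it holds none at all, because the seed is good.

There are at least three groups $b$ other than 1 and $a$. For each, obtain $\omega^b$ by exchanging groups 1 and $b$ in all phases after $\tau$. By the symmetry above, $J_k(\omega^b)=b$, and the live phases after $\tau$ become live for $b$. The value of $\tau$ is unchanged. Hence $(\omega,b)\mapsto\omega^b$ is injective, and $P_0(\omega^b)=P_0(\omega)$.

The product defining $w(\omega)$ is the product defining $w(\omega^b)$ with $W_s$ replaced by $W_s+\varepsilon$ for $s>\tau$. All factors are nonnegative, so (2) gives $w(\omega)\le e\,w(\omega^b)$. Summing over $(\omega,b)$ and using (7),
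$$3\Pr(J_k=1)\le e\,\Pr(J_k\ne1).$$
Since $e<3$, this proves (5). ∎

## 5 No regret without virtual caches

The bound of Theorem 4.1 cannot be raised to $\Omega(T)$. The reason is that, over most short intervals, LFU does no better than a cache with a fixed set of pinned files.

More precisely, call an interval *simple* if there is a set $G$ of at most $D$ files with the following property. Within the interval, each request outside $G$ that LFU hits is either the first request outside $G$, or is for the same file as the preceding request outside $G$. Subintervals of a simple interval are simple. Claim A.1 shows that every trace has $O(C\sqrt T)$ *critical* steps such that any interval avoiding them is simple.

Let $T\ge16$, and set
$$\Lambda=\lceil\log_2T\rceil,\qquad\varepsilon=(C\log_2\Lambda/\Lambda)^{1/4}.$$
We aim for regret $O(\varepsilon T)$. If $\varepsilon$ exceeds a small absolute constant, running LRU suffices, so assume that it does not.

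Let $d$ be the least power of two with $d\ge\Lambda^{4C}$, and let $n$ be the largest integer with $d^{n+1}\le T^{1/4}$. Since $\log_2d\le5\varepsilon^4\Lambda$, we have
$$C\le\Lambda,\qquad1/\varepsilon\le\Lambda,\qquad\log_2d+2\le\Lambda,\qquad n=\Omega(\varepsilon^{-4}).\tag{8}$$

> **Algorithm 1: Pin-and-Restart (PR)**
>
> Draw $j$ uniformly from $[n]$. Divide time into *blocks* of $\ell=d^j$ requests and *windows* of $d$ blocks. At the start of each window, set $F=0$ and begin an *attempt*.
>
> 1. At the start of an attempt, unpin all files and set $D$ independent alarms. Each draws a value uniformly from $\{\text{off},0,1,\dots,\log_2d\}$. An alarm with value $s$ is set to a uniformly random one of the next $2^s\ell$ steps. Alarms expire when the attempt ends.
> 2. On a miss, admit the requested file and evict the least recently requested unpinned file.
> 3. When an alarm rings, pin the file just requested.
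> 4. After each block, compare the miss ratio of the current attempt with $F/(\varepsilon d)$. If it is larger, the attempt *fails*: increment $F$ and, if the window is not over, begin a new attempt.

At most $D$ files are pinned, so step 2 is always possible. The policy keeps no per-file frequency counts and uses $O(C\log T)$ bits besides the cache.

**Theorem 5.1.** *PR has directory size $C$, uploads only the requested file, and satisfies*
$$\mathcal R_T^{\rm PR}=O\Big(T\Big(\frac{C\log\log T}{\log T}\Big)^{1/4}\Big),$$
*with an absolute implied constant.*

*Proof.* Fix the trace, and let the *reference* be the better of LRU and LFU on it. Call an attempt *faithful* if, were it continued to the end of its window, it would have at most $\varepsilon k\ell$ more misses than the reference in its first $k$ blocks, for every $k$. We prove below that, in a simple window,
$$\Pr(\text{the attempt is faithful}\mid\text{the past})\ge\rho:=\Lambda^{-4D}.\tag{9}$$

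**Miss count in a simple window.** Let $\mu_1,\dots,\mu_d$ be the miss ratios of the reference in the blocks of the window. Let $\mu$ be their mean and $V=\frac1d\sum_i(\mu_i-\mu)^2$ their variance. Call block $i$ *bad* if the mean of $\mu_i,\dots,\mu_{i'}$ exceeds $\mu+\varepsilon$ for some $i'\ge i$.

A left-to-right scan covers the bad blocks by disjoint intervals of this kind. By Jensen's inequality, $(\mu_i-\mu)^2$ has mean at least $\varepsilon^2$ on each interval. So at most $dV/\varepsilon^2$ blocks are bad.

Failed attempts are of three types.

- At most $\varepsilon d(\mu+2\varepsilon)+1$ begin with $F<\varepsilon d(\mu+2\varepsilon)$.
- At most $dV/\varepsilon^2$ begin at a bad block.
- Any other attempt lasts until the end of the window if it is faithful. By (9), the expected number of these attempts is at most $1/\rho$.

Since $1+1/\rho\le\varepsilon^2d$, the final value of $F$ satisfies
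$$\mathbb E\,\frac{F}{\varepsilon d}\le\mu+3\varepsilon+\frac V{\varepsilon^3}.$$

After removing the last block of each failed attempt, every attempt has miss ratio at most $F/(\varepsilon d)$. No attempt fails once $F\ge\varepsilon d$, so at most $\varepsilon d+1\le2\varepsilon d$ blocks are removed. The expected miss ratio of PR in the window is therefore at most
$$\mu+5\varepsilon+V/\varepsilon^3.\tag{10}$$

**Averaging over scales.** Ignore the last $T\bmod d^{n+1}$ requests. Let $v_j\in[0,1]$ be the mean, over blocks of length $d^j$, of the squared miss ratio of the reference. At scale $j$, the mean of $V$ over all windows is $v_j-v_{j+1}$. These differences telescope, so their average over $j\in[n]$ is at most $1/n$.

By Claim A.1, the ignored requests and the windows that are not simple cover $O(CT^{3/4})$ steps. Summing (10) and using (8),
$$\mathcal R_T^{\rm PR}\le T\Big(5\varepsilon+\frac1{n\varepsilon^3}\Big)+O(CT^{3/4})=O(\varepsilon T).$$

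**Proof of (9).** Suppose first that the reference is LRU. All alarms are off with probability at least $\Lambda^{-D}$. In that case, a file requested during the attempt is evicted only once $C$ distinct other files have been requested since its last request. By then LRU has evicted it too. An extra miss can thus occur only on the first request to one of the $C$ files that LRU held at the start. Since $\varepsilon\ell\ge4C$, the attempt is faithful.

Now suppose that the reference is LFU. Let $G$ witness that the rest of the window is simple, and put $\delta=\varepsilon/(8C)\ge\Lambda^{-3}$. For $g\in G$, let $N_g(k)$ count its requests in the first $k$ blocks of the attempt, stopping at the end of the window. Let $s_g$ be the least $s\in\{0,\dots,\log_2d\}$ with $N_g(2^s)\ge\delta2^s\ell$, or $\infty$ if there is none.

Assign a distinct alarm to each $g$ with $s_g<\infty$. Require it to draw $s_g$ and to be set to one of the first $\lceil\delta2^{s_g}\ell\rceil$ requests for $g$. Require all other alarms to be off. These requirements hold with probability at least $(\delta/\Lambda)^D\ge\rho$.

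Assume that they hold. Call a request for $g\in G$ *early* if $g$ is not yet pinned when it arrives. Fix $k$, and let $2^s$ be the least power of two that is at least $k$. If $s<s_g$, then $N_g(k)<\delta2^s\ell\le2\delta k\ell$. Otherwise $g$ has at most $\lceil\delta2^{s_g}\ell\rceil\le2\delta k\ell+1$ early requests in total. So the first $k$ blocks contain at most $D(2\delta k\ell+1)$ early requests.

PR hits all other requests to $G$. If two consecutive requests outside $G$ are for the same file and no early request lies between them, then PR evicts nothing in between and hits the second. Each early request thus accounts for at most two extra misses, and the first request outside $G$ accounts for at most one. The total is at most
$$2D(2\delta k\ell+1)+1\le\varepsilon k\ell/2+2C\le\varepsilon k\ell.$$
This proves (9). ∎

## 6 Conclusion

The $2C-1$ names used by H-MC are exactly the number needed for $O(\sqrt T)$ regret against the better of LRU and LFU. With only $C$ names, the minimax regret is $T/(\log T)^{\Theta(1)}$ for every fixed $C\ge2$.

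Two gaps remain. For $K=C$, the exponent of the logarithm lies between $1/4$ and $3/2$, as in [11], and the constant in our lower bound decreases exponentially with $C$. For $C<K\le2C-2$, we have not determined whether regret $O(T^{1-\gamma})$ is possible for some $\gamma>0$.

## Appendix A: LFU on short intervals

**Claim A.1.** *Every trace has a set of $O(C\sqrt T)$ critical steps such that each interval containing none of them is simple.*

*Proof.* Let $q=\lceil\sqrt T\rceil$. Truncate LFU's counters at $q$, and let $\mathbf v$ be the sorted vector of the $D$ largest truncated counters. No coordinate of $\mathbf v$ ever decreases, since a hit raises a counter and a miss replaces a smallest one.

Call a step critical if it changes $\mathbf v$ or evicts a file with counter at least $q$. There are at most $Dq$ steps of the first kind and $T/q$ of the second.

Take an interval without critical steps. Suppose first that at least $D$ files have counter at least $q$ at its start, and let $G$ consist of $D$ of them. They stay cached, and the remaining slot holds the latest request outside $G$. So the interval is simple.

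Otherwise, let $G$ consist of all files with counter at least $q$ at the start. They stay cached, and no other counter reaches $q$, because $\mathbf v$ is constant. Let $c$ be the smallest coordinate of $\mathbf v$. When a file $f\notin G$ is hit, its counter must be below $c$, since otherwise $\mathbf v$ would change. A cached file with counter below $c$ is the unique file with the smallest counter.

Consider such a hit, and suppose that the preceding request outside $G$ in the interval was for $f'\ne f$. Just before that request, $f$ was cached with the same counter, so it was the unique file with the smallest counter. A miss on $f'$ would have evicted $f$. A hit on $f'$ would have required $f'$ to be that unique file. Both are impossible, so $f'=f$ and the interval is simple. ∎
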